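\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Concerning the Vector Quantization Rules\\ That Converge for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector quantization algorithm is specified by its neighborhood function. Lepetz, N\'emoz-Gaillard and Aupetit (2006) gathered into one class the rules whose neighborhood function is built from comparisons of distances, and asked for a convergence theory of the whole class. We determine which of these rules converge for every distribution of the data. We assume that the rule favors a prototype that comes closer to the datum, that no group of prototypes ignores the others, and that at least one data set holds the prototypes at rest in general position. There are then exactly two possibilities. Either the rule chooses its weights by minimizing a weighted distortion, and it approaches its stationary states almost surely for every distribution with bounded support. Or the rule is \emph{universal}: for a suitable smooth density in high enough dimension, its mean dynamics imitates any given smooth flow on a closed manifold. A universal rule fails to converge on an open set of distributions, which contains finite data sets. A finite test on the jumps of the neighborhood function separates the two cases. Among the rules that depend only on the ranking of the prototypes, the convergent ones are the greedy rules of submodular set functions. In particular, with three or more prototypes, almost every small perturbation of the Neural-Gas is universal, and so is the Recruiting Neural-Gas as soon as two recruiting factors differ.
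\end{abstract}

\section*{Keywords}
Vector quantization, neighborhood function, Neural-Gas, recruiting rules, stochastic approximation, submodular function, universal dynamics

\section{Introduction}

A vector quantizer summarizes a distribution $P$ on $\R^d$ by $n$ prototypes $w=(w_1,\dots,w_n)$. An on-line algorithm receives independent data $v^0,v^1,\dots$ of law $P$ and applies the adaptation rule
\begin{equation}\label{rule}
w_p^{t+1}=w_p^t+\alpha_t\,\psi_p\,(v^t-w_p^t).
\end{equation}
The weights $\psi_p$ are computed from the distances between the datum and the prototypes. They form the neighborhood function, which is all that distinguishes one algorithm from another. The energy attached to the rule is
\begin{equation}\label{energy}
\frac12\int\sum_{p=1}^n\psi_p\,\|v-w_p\|^2\,P(dv).
\end{equation}
A rule is designed before the data are seen. One therefore wants to know which neighborhood functions make the prototypes settle whatever $P$ is.

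Several rules are known to be stochastic gradient descents of (\ref{energy}). This holds for the K-means, whose convergence has been studied by Pag\`es (1998) and Dasgupta et al.\ (2022), among others. It holds for the Neural-Gas (Martinetz et al., 1993), and for the Self-Organizing Map with the modified winner of Heskes and Kappen (1993), Luttrell (1994) and Heskes (1999). Cottrell et al.\ (2006) used the fact that these three rules choose their weights by a minimization to prove that their batch versions converge on finite data sets.

Much less is known about the other rules. The original map of Kohonen (1982) is not a gradient descent (Erwin et al., 1992). Yet on the line, once it is ordered, it converges for a large family of densities (Bena\"im et al., 1998; see Cottrell et al., 1998, for a survey). Showing that a rule has no potential thus does not decide whether it converges. Lepetz et al.\ (2006) proposed to treat at once all the neighborhood functions built from Heaviside functions of differences of squared distances. They argued that a thin tube around the cell boundaries has a negligible effect, and suggested that every rule of this class should converge. They left this as their first open problem.

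In this paper we give a necessary and sufficient condition for convergence, in a class that contains theirs, under three structural hypotheses. The rules that choose their weights by a minimization converge for every distribution, and \emph{no other rule does}. The device of Luttrell, Heskes and Kappen is thus the only way to obtain a guarantee. Moreover, there is no intermediate behavior. However slightly a rule departs from this form, its mean dynamics can be made to imitate an arbitrary flow by the choice of $P$ alone.

Sufficiency follows from a standard descent argument; the contribution is the converse. We prove it by realizing vector fields on invariant manifolds, a method developed for parabolic equations by Pol\'a\v{c}ik (1991) and for other dissipative systems by Vakulenko (2000). That a single rank-one term can make a gradient equation very rich was seen by Fiedler and Pol\'a\v{c}ik (1990). The step specific to our problem is to extract such a term from an arbitrary neighborhood function, knowing only that it is not of the minimizing form.

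Section 2 fixes the framework. Section 3 introduces the walls of a rule and the two kinds of rules. Section 4 states and proves the theorem. Section 5 applies it to existing algorithms, and Section 6 concludes.

\section{Framework}

Let $n\ge2$, let $e_1,e_2,\dots$ denote standard basis vectors, and put $\one=(1,\dots,1)$. For a state $w\in(\R^d)^n$ and a datum $v\in\R^d$, define $s(w,v)\in\R^n$ by
\[
s_p(w,v)=\tfrac12\|v-w_p\|^2 .
\]
Let $\mathcal B$ be a finite set of nonzero, pairwise non-proportional vectors $\beta\in\R^n$ with $\beta\cdot\one=0$. The hyperplanes $\beta^\perp$ cut $\R^n$ into open \emph{chambers}. A datum $v$ is a \emph{tie} for $w$ if $s(w,v)$ lies in no chamber.

A \emph{rule} is a Borel map $\psi:\R^n\to[0,1]^n$ which is constant on each chamber. We require $\psi(s)\in\bar\psi(s)$, where $\bar\psi(s)$ is the convex hull of the values of $\psi$ on the chambers whose closure contains $s$. This allows ties to be broken by the lowest index, or to be shared. The same rule makes sense in every dimension $d$.

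The class of Lepetz et al.\ (2006) corresponds to $\mathcal B=\{e_p-e_q:p<q\}$. A chamber is then a ranking of the prototypes, and we speak of a \emph{rank rule}.

Distributions have bounded support unless stated otherwise, and may have atoms. A \emph{finite data set} is the uniform distribution on a finite set. In (\ref{rule}), $\psi_p$ is evaluated at $s(w^t,v^t)$. The steps are deterministic, with
\[
0\le\alpha_t\le1,\qquad \sum\alpha_t=\infty,\qquad\sum\alpha_t^2<\infty .
\]
The prototypes stay in any ball that contains their initial positions and the support of $P$. Hence $\|w^{t+1}-w^t\|=O(\alpha_t)$.

The \emph{mean field} $F_P$ has components
\[
F_P(w)_p=\int\psi_p(s(w,v))\,(v-w_p)\,P(dv).
\]
Let $\bar F_P(w)$ be the compact convex set obtained by replacing $\psi(s(w,v))$ with all measurable selections of $\bar\psi(s(w,v))$. The state $w$ is \emph{stationary} if $0\in\bar F_P(w)$. When the ties have no mass, this just means $F_P(w)=0$.

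We shall use two continuity properties.
\begin{itemize}
\item[(C1)] If $w$ is not stationary, some linear form $\ell$ satisfies $\ell(F_P)\ge1$ on a neighborhood of $w$.
\item[(C2)] Suppose that $w^j\to w$, that $P_j\to P$ weakly with supports in a fixed ball, and that $P$ gives no mass to the ties for $w$. Then the sets $\bar F_{P_j}(w^j)$ converge to $\{F_P(w)\}$.
\end{itemize}
For (C1), note that for each $v$ we have $\bar\psi(s(w',v))\subset\bar\psi(s(w,v))$ once $w'$ is close to $w$. By dominated convergence, the distance from $F_P(w')$ to $\bar F_P(w)$ tends to $0$ as $w'\to w$. It remains to separate $\bar F_P(w)$ from $0$.

For (C2), the closed set where $\min_\beta|\beta\cdot s(w,v)|\le\epsilon$ has small $P_j$-mass when $\epsilon$ is small and $j$ is large. Outside this set, $\bar\psi(s(w^j,v))=\{\psi(s(w,v))\}$ for large $j$. Finally, $v\mapsto\psi(s(w,v))$ is continuous $P$-almost everywhere.

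We say that the rule \emph{converges for $P$} if, for every initial state and every sequence of steps, almost surely all limit points of $(w^t)$ are stationary. The set of limit points is connected, so it is then a single point whenever the stationary states are isolated.

This notion is weaker than the existence of a limit. Indeed, $w^T-\sum_{t<T}\alpha_tF_P(w^t)$ is a martingale bounded in $L^2$, so it converges. By (C1), a non-stationary limit would force $\ell(w^T)\to\infty$. Almost surely, then, a limit of $(w^t)$ is stationary if it exists.

\section{Walls, minimizing rules and universal rules}

The Jacobian of the mean field is diagonal except for the terms created by the jumps of $\psi$. We first describe these jumps, then the two kinds of rules to which they can lead.

\subsection{The walls of a rule}

A \emph{facet} $W$ is a connected component of the set of points that lie on one hyperplane $\beta^\perp$ and on no other. We write $\beta_W=\beta$. The facet separates two chambers. Its \emph{jump} $J_W\in\R^n$ is the value of $\psi$ on the side $\beta\cdot s<0$ minus its value on the side $\beta\cdot s>0$.

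A \emph{wall} is a facet with $J_W\ne0$. It is \emph{competitive} if the numbers $\beta_{W,p}J_{W,p}$, $1\le p\le n$, are nonnegative and not all zero. For the K-means, each wall has $J_W=\beta_W=e_p-e_q$ for some $p,q$.

We say that $p$ \emph{listens to} $q$ if some wall has $J_{W,p}\ne0$ and $\beta_{W,q}\ne0$. This means that $\psi_p$ depends on $s_q$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] \emph{Competition.} All the numbers $\beta_{W,p}J_{W,p}$ are nonnegative, and at least one is positive.
\item[(H2)] \emph{Connectedness.} The directed graph of the relation ``listens to'' is strongly connected.
\item[(H3)] \emph{Nondegeneracy.} Some finitely supported distribution $P_0$, in some dimension, has a stationary state $w^*$ such that the $w_p^*$ are affinely independent, no datum is a tie, and
\[
m_p:=\int\psi_p(s(w^*,v))\,P_0(dv)>0\quad\text{for all }p .
\]
\end{itemize}

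Hypothesis (H1) says that a prototype never loses weight, and sometimes gains some, by coming closer to the datum. Hypothesis (H2) says that no proper group of prototypes evolves without regard to the others. Hypothesis (H3) excludes the rules that can never hold their prototypes in general position. It asks for one stationary state, for one distribution of our choice.

To check (H3), one may use any distribution with a finite mean that gives no mass to the ties. Indeed, the mean of the vector $(\psi_p,\psi_pv)_p$ is a convex combination of finitely many of its values off the ties.

\subsection{Definition of a minimizing rule}

\begin{definition}
A rule is \emph{minimizing} if there are numbers $c_1,\dots,c_n>0$ and a polytope $Q\subset[0,\infty)^n$ such that, for every $s$, the vector $(\psi_p(s)/c_p)_p$ belongs to $Q$ and achieves
\[
\Phi(s)=\min_{q\in Q}\,q\cdot s .
\]
\end{definition}

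Such a rule has a fixed set of weight profiles, and uses for each datum a profile with the least weighted distortion. The constants $c_p$ only give each prototype its own learning rate. We put
\begin{equation}\label{E}
E(w)=\int\Phi(s(w,v))\,P(dv),
\end{equation}
which is the energy (\ref{energy}) when all $c_p$ equal $1$.

\subsection{Definition of a universal rule}

A manifold is \emph{closed} if it is compact and has no boundary. Let $T$ be a smooth vector field with flow $\phi_t$. A closed invariant $C^1$ submanifold $\cN$ is \emph{normally attracting} if there are constants $C$ and $\omega>\omega'\ge0$ with two properties:
\begin{itemize}
\item on the tangent spaces of $\cN$, $\|D\phi_t\|\le Ce^{\omega'|t|}$ for all real $t$;
\item on the quotients by these spaces, $\|D\phi_t\|\le Ce^{-\omega t}$ for $t\ge0$.
\end{itemize}

Let $f$ be a vector field on a closed manifold $\cX$. We say that $T$ \emph{carries} $f$ on $\cN$ if $\cN$ is normally attracting and there is a smooth map $\pi$ from a neighborhood of $\cN$ to $\cX$ such that $\pi|_\cN$ is a $C^1$ diffeomorphism and
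\[
D\pi\,T=\tau\,f\circ\pi\quad\text{on }\cN,\text{ for some constant }\tau>0 .
\]
The flow on $\cN$ is then that of $f$, up to the unit of time.

We recall the persistence theorem (Fenichel, 1971; Hirsch et al., 1977). A normally attracting manifold of $T$ is asymptotically stable. Every field close enough to $T$ in $C^1$ near $\cN$ has a normally attracting manifold $\cN'$, which is $C^1$-close to $\cN$ and has nearby rates. Keeping the same $\pi$ and $\tau$, we obtain:
\begin{itemize}
\item[(P)] If $T$ carries $f$, every field close enough to $T$ in $C^1$ near $\cN$ carries a field as close as we wish to $f$ in $C^1$.
\end{itemize}

\begin{definition}
A rule is \emph{universal} if the following holds. Let $f$ be a smooth vector field on a closed manifold $\cX$ of positive dimension, let $\epsilon>0$, and let
\[
d\ge3n+2\dim\cX+1 .
\]
Then there is a distribution $P$ on $\R^d$ with a $C^\infty$ density such that $F_P$ carries a field $\epsilon$-close to $f$ in $C^1$, on a manifold of affinely independent states.
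\end{definition}

Taking for $f$ a rotation of the circle gives a stable limit cycle. Taking a transitive Anosov flow, which is structurally stable, gives a chaotic attractor.

\section{A rule is either minimizing or universal}

\begin{theorem}
For a rule satisfying (H1), (H2) and (H3), the following are equivalent.
\begin{itemize}
\item[(a)] It converges for every distribution, in every dimension.
\item[(b)] It converges for every distribution with a $C^\infty$ density on $\R^{3n+3}$.
\item[(c)] It converges for every finite data set in $\R^{3n+3}$.
\item[(d)] It is minimizing.
\item[(e)] There are nonzero numbers $c_p$ and $\lambda_W$ such that
\begin{equation}\label{test}
J_{W,p}=\lambda_W\,c_p\,\beta_{W,p}\quad\text{for every wall $W$ and every $p$.}
\end{equation}
\end{itemize}
If these conditions fail, the rule is universal.
\end{theorem}

The equivalence turns a question about all distributions into a finite computation on the table of values of $\psi$. The last sentence says how badly a rule fails when it does. It excludes any substitute for the energy: no function can decrease strictly along all non-constant trajectories of a mean field that has a periodic orbit.

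\subsection{Proof of the theorem}

Propositions \ref{conv} and \ref{nonconv} show that minimizing rules converge and that universal rules do not. The main task is to show that a rule violating (\ref{test}) is universal. Proposition \ref{real} lists the vector fields that can be produced by placing a little mass on the walls. Proposition \ref{recip} finds among them a stable linear system with a non-symmetric response. Proposition \ref{link} shows that a gradient field with one non-symmetric link can imitate any flow. Proposition \ref{univ} puts the three together.

\subsubsection{Convergence of the minimizing rules}

\begin{proposition}\label{conv}
A minimizing rule converges for every distribution, and $E(w^t)$ has a limit almost surely.
\end{proposition}

\begin{proof}
The profile chosen at $w$ is admissible at any other state $w'$. Therefore
\[
\Phi(s(w',v))\le\sum_p c_p^{-1}\psi_p(s(w,v))\,s_p(w',v),
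\]
with equality at $w'=w$. Expanding the squares and integrating gives
\[
E(w')\le E(w)-\sum_pc_p^{-1}F_P(w)_p\cdot(w'_p-w_p)+\tfrac12\sum_pc_p^{-1}\|w_p'-w_p\|^2 .
\]
Hence, for some constant $C$,
\[
\E[E(w^{t+1})\mid w^0,\dots,w^t]\le E(w^t)-\alpha_t\sum_pc_p^{-1}\|F_P(w^t)_p\|^2+C\alpha_t^2 .
\]
Thus $E(w^t)+C\sum_{j\ge t}\alpha_j^2$ is a nonnegative supermartingale, and $E(w^t)$ converges. Taking expectations and summing shows that $\sum\alpha_t\|F_P(w^t)\|^2<\infty$ almost surely.

On this event, suppose that a limit point $\bar w$ is not stationary. By (C1), $\|F_P\|$ is bounded below on a ball $B$ centered at $\bar w$. So the sum of the $\alpha_t$ over the times spent in $B$ is finite, and the steps that start in $B$ have finite total length. After a late enough visit close to $\bar w$, the sequence can no longer leave $B$. This contradicts $\sum\alpha_t=\infty$.
\end{proof}

\subsubsection{Non-convergence of the universal rules}

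\begin{proposition}\label{nonconv}
Let the rule be universal and let $d\ge3n+3$. There are a distribution $P$ with a $C^\infty$ density supported in a ball $B$, a nonempty open set $\Omega$ of states, and a constant $C$ with the following property. Let $P'$ be any distribution on $B$ that is close enough to $P$ in the weak topology, and run the rule for $P'$ from $w^0\in\Omega$. Then, with probability at least $1-C\sum\alpha_t^2$, the sequence $(w^t)$ has no limit and none of its limit points is stationary.
\end{proposition}

\begin{proof}
Apply universality to a rotation of the circle. We obtain $P$ such that $F_P$ has an asymptotically stable periodic orbit $\cN$. Take $B$ large enough to contain the support of $P$ and the prototypes of all states near $\cN$.

By the converse Lyapunov theorem (Wilson, 1969), there is a smooth function $V\ge0$ near $\cN$ which vanishes exactly on $\cN$ and satisfies $\nabla V\cdot F_P<0$ off $\cN$. Choose $a>0$ so small that $\Omega'=\{V\le3a\}$ is compact, consists of affinely independent states, and contains no zero of $F_P$. For these states the ties form finitely many hyperplanes, which have no $P$-mass. By (C2) and compactness, if $P'$ is close enough to $P$, then $\Omega'$ contains no stationary state for $P'$, and $\nabla V\cdot F_{P'}\le0$ on $\{a\le V\le3a\}$.

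Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,a]$ and to $1$ on $[2a,\infty)$. Extend $\tilde V=\chi\circ V$ by $1$ outside $\Omega'$. This function has bounded second derivatives, and $\nabla\tilde V\cdot F_{P'}\le0$ everywhere. By Taylor's formula, $\tilde V(w^t)+C\sum_{j\ge t}\alpha_j^2$ is a nonnegative supermartingale for a suitable $C$.

If $w^0\in\Omega=\{V<a\}$, this supermartingale reaches $1$ with probability at most $C\sum\alpha_t^2$. Otherwise $w^t$ stays in $\Omega'$, so no limit point is stationary. As seen in Section 2, there is then almost surely no limit.
\end{proof}

The empirical distribution of a large sample from $P$ is an admissible $P'$. So a universal rule satisfies neither (b) nor (c).

\subsubsection{The fields produced by mass near the walls}\label{gates}

From here to the end of Section \ref{assemble} we assume (H3). We first normalize $P_0$ and $w^*$. Stationarity means that
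\[
m_pw_p^*=\int\psi_p(s(w^*,v))\,v\,P_0(dv).
\]
If $\xi\in\R^n$ is orthogonal to all the values of $\psi$ at the data, then $\sum\xi_pm_p=0$ and $\sum\xi_pm_pw_p^*=0$, so $\xi=0$. These values therefore span $\R^n$.

Perturb the masses of the data, and replace the $w_p^*$ by the new weighted means. Hypothesis (H3) still holds, and $(m_p)$ ranges over an open set before the total mass is normalized. Let $\mathbb F$ be the countable field generated by the entries of the $\beta_W$ and $J_W$. We may thus assume that
\begin{equation}\label{generic}
1/m_1,\dots,1/m_n\text{ are linearly independent over }\mathbb F .
\end{equation}

Projecting the data orthogonally onto the affine hull of $w^*$ changes neither their chambers nor the weighted means. We identify this hull with a coordinate subspace $\R^{n-1}\subset\R^d$, where $d\ge n-1$ is now arbitrary. Vectors orthogonal to $\R^{n-1}$ are called \emph{transverse}. By affine independence, $o\mapsto s(w^*,o)$ is an affine bijection from $\R^{n-1}$ onto $\R^n/\R\one$. Adding a transverse vector to $o$ only adds a multiple of $\one$ to $s(w^*,o)$.

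Let $M$ be the operator on $(\R^d)^n$ that multiplies the $p$-th component by $m_p$. For $\xi\in\R^n$ and $u\in\R^d$, put $\xi\otimes u=(\xi_1u,\dots,\xi_nu)$.

A \emph{gate} on a wall $W$ is a point $v\in\R^d$ with $s(w^*,v)\in W$. Its \emph{pair} $(a,b)$ consists of the two vectors of $(\R^d)^n$ with components
\[
a_p=J_{W,p}\,(v-w_p^*),\qquad b_p=\beta_{W,p}\,(v-w_p^*).
\]
If $u$ is transverse, $v+u$ is again a gate on $W$. Its pair is $(a,b)+(J_W\otimes u,\beta_W\otimes u)$. We call $(J_W\otimes u,\beta_W\otimes u)$ a \emph{transverse pair} of $W$.

\begin{proposition}\label{real}
Let $B$ be a closed ball of $(\R^d)^n$, and let
\begin{equation}\label{model}
T(x)=-Mx+\sum_{i=1}^r a_i\,g_i(b_i\cdot x).
\end{equation}
Here each $(a_i,b_i)$ is the pair of a gate or a transverse pair, and each $g_i$ is smooth and nondecreasing on a neighborhood of $b_i\cdot B$. Then $T$ is a limit in $C^1(B)$ of smooth fields $x\mapsto\eta^{-1}F_P(\tilde w+\eta x)$, where $P$ has a $C^\infty$ density, $\eta>0$, and the states in $\tilde w+\eta B$ are affinely independent.
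\end{proposition}

\begin{proof}
A term with a transverse pair and a function $g$ is the limit, as $R\to\infty$, of the term with the gate $v+Ru$ and the function $R^{-1}g(\cdot/R)$. So we may assume that each pair comes from a gate $v_i$, on a wall with normal $\beta_i$ and jump $J_i$. Let $\psi_i^+$ be the value of $\psi$ on the side $\beta_i\cdot s>0$ of this wall. The vector $\nu_i=\sum_p\beta_{i,p}w_p^*$ is nonzero by affine independence.

Since $g_i'\ge0$, there are a smooth compactly supported function $\rho_i\ge0$ on $\R^d$ and a constant $\kappa_i$ such that
\[
\int_{\{\tau+\nu_i\cdot z>0\}}\rho_i(z)\,dz=g_i(\tau)+\kappa_i\qquad(\tau\in b_i\cdot B).
\]
It suffices to multiply a cut-off version of $g_i'(-\nu_i\cdot z)$ by a suitably normalized bump in the directions orthogonal to $\nu_i$. Define $x^0$ by
\[
m_px^0_p=\sum_i\Big(\psi^+_{i,p}\int\rho_i+\kappa_iJ_{i,p}\Big)(v_i-w_p^*),
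\]
and choose $z_i$ with $\nu_i\cdot z_i=-b_i\cdot x^0$. Put $\tilde w=w^*+\eta x^0$ and $w=\tilde w+\eta x$.

We build a measure in two parts. First, replace each atom of $P_0$ by a small symmetric smooth bump that stays within its chamber for all states near $w^*$. For small $\eta$, this part contributes exactly $-M(x^0+x)$ to $\eta^{-1}F(w)$.

Second, for each $i$, add the image of the measure $\eta\rho_i(z)\,dz$ under $z\mapsto v=v_i+\eta(z_i+z)$. For small $\eta$, the vectors $s(w,v)$ involved meet no hyperplane other than $\beta_i^\perp$. Since $\beta_i\cdot\one=0$,
\[
-\eta^{-1}\beta_i\cdot s(w,v)=b_i\cdot x+\nu_i\cdot z+\eta\,r_i(x,z),
\]
where $r_i$ is a polynomial that is affine in $z$. The contribution of this measure to $\eta^{-1}F(w)_p$ is
\[
\int\Big(\psi_{i,p}^++J_{i,p}\,1_{\{b_i\cdot x+\nu_i\cdot z+\eta r_i>0\}}\Big)(v-w_p)\,\rho_i(z)\,dz .
\]
The integral of a smooth compactly supported function over a half-space depends smoothly on the half-space. So this expression is smooth in $(x,\eta)$ up to $\eta=0$, where it equals
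\[
\Big(\psi^+_{i,p}\int\rho_i+J_{i,p}\big(g_i(b_i\cdot x)+\kappa_i\big)\Big)(v_i-w_p^*).
\]
By the choice of $x^0$, the limits add up to $T(x)$. The total mass is $1+O(\eta)$, so normalizing it does not change the limit.
\end{proof}

Note that $\eta^{-1}F_P(\tilde w+\eta x)$ is the mean field itself, written in the coordinate $x$.

\subsubsection{Existence of a non-symmetric response}

\begin{proposition}\label{recip}
Assume (H2) and (H3). Let $W_0$ be a competitive wall and let $d\ge3n$. If (e) fails, there are gates with pairs $(a_i,b_i)$, $1\le i\le r$, the first two on $W_0$, and numbers $t_i>0$, such that all eigenvalues of
\[
L=M-\sum_it_i\,a_ib_i^T
\]
have positive real part, and $b_1^TL^{-1}a_2\ne b_2^TL^{-1}a_1$.
\end{proposition}

\begin{proof}
We suppose that there is no such family, and derive (\ref{test}). Steps 2 and 3 are modeled on Kolmogorov's cycle criterion for reversible Markov chains. Write $D=M^{-1}$, and let $\mathcal Z$ be the linear span of the operators $ab^T$ over all gates.

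\emph{Step 1: a polynomial identity.} For small $t_i$ the condition on the eigenvalues holds, and $L^{-1}=\sum_k(DZ)^kD$ with $Z=\sum t_ia_ib_i^T$. The difference $b_1^TL^{-1}a_2-b_2^TL^{-1}a_1$ is analytic in $(t_i)$ near $0$ and vanishes for all small positive $t_i$. So each of its homogeneous parts vanishes identically:
\begin{equation}\label{sym}
b_1^T(DZ)^kDa_2=b_2^T(DZ)^kDa_1\qquad(Z\in\mathcal Z,\ k\ge0),
\end{equation}
for any two gates on $W_0$. Apply this to the gates $v+Ru$ and $v+R'u'$, and extract the coefficient of $RR'$. This shows that (\ref{sym}) also holds for any two transverse pairs of $W_0$.

Similarly, for the gate $v+Ru+R'u'$ on any wall, $ab^T$ is a polynomial in $R,R'$ with coefficients in $\mathcal Z$. Consequently, if $(a,b)$ and $(a',b')$ are pairs of the same wall and at least one of them is transverse, then
\begin{equation}\label{polar}
a\,b'^T+a'\,b^T\in\mathcal Z .
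\end{equation}

\emph{Step 2: closed sequences of walls.} Let $W_0,W_1,\dots,W_{k+1}=W_0$ be walls, with $k\le2n$. Since $d-(n-1)\ge2n+1$, there are orthonormal transverse vectors $u_0,\dots,u_k$. For $0\le i\le k$, let $(a_i^+,b_i^+)$ and $(a_{i+1}^-,b_{i+1}^-)$ be the transverse pairs of $W_i$ and $W_{i+1}$ along $u_i$, and put $H_i=(\R u_i)^n$.

We allow one exception. For at most one index $0<i<k$, we may instead use the pairs of two gates $o,o'\in\R^{n-1}$, on $W_i$ and $W_{i+1}$ respectively, and put $H_i=(\R^{n-1})^n$.

The spaces $H_i$ are mutually orthogonal and invariant under $D$. By (\ref{polar}), the operator
\[
Z=\sum_{i=1}^k\big(a_i^-(b_i^+)^T+a_i^+(b_i^-)^T\big)
\]
belongs to $\mathcal Z$. It maps each $H_i$ into the sum of the adjacent spaces $H_{i\pm1}$. There is only one way to go from $H_k$ to $H_0$ in $k$ moves, and only one way back. So (\ref{sym}), applied to $(a_0^+,b_0^+)$ and $(a_{k+1}^-,b_{k+1}^-)$, reads
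\begin{equation}\label{cycle}
\prod_{i=0}^k(b_i^+)^TDa_{i+1}^-=\prod_{i=0}^k(b_{i+1}^-)^TDa_i^+ .
\end{equation}
A transverse step contributes $K(W_i,W_{i+1})$ on the left and $K(W_{i+1},W_i)$ on the right, where
\[
K(W,W')=\sum_p\beta_{W,p}J_{W',p}/m_p .
\]

\emph{Step 3: the numbers $\lambda_W$.} Draw an arc $W\to W'$ when $K(W,W')\ne0$. By (\ref{generic}), this happens exactly when $\beta_{W,p}J_{W',p}\neq0$ for some $p$.

Any wall $W$ is joined to any wall $W'$ by a walk of between $1$ and $n$ arcs. Indeed, choose $p$ with $\beta_{W,p}\ne0$ and $q$ with $J_{W',q}\ne0$. By (H2), a chain of at most $n-1$ relations ``listens to'' leads from $p$ to $q$. The walls that witness these relations are the intermediate vertices of the required walk.

Every arc therefore lies on a closed walk through $W_0$ with at most $2n+1$ arcs. By (\ref{cycle}), the reverse of an arc is an arc. For each $W$, fix a walk of between $1$ and $n$ arcs from $W_0$ to $W$. Let $\lambda_W\ne0$ be the product of $K$ along this walk, divided by the product along the reversed walk. Put $\tilde J_W=J_W/\lambda_W$.

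Given any two walls $W,W'$, define $\theta\in\R^n$ by
\[
\theta_p=\big(\beta_{W,p}\tilde J_{W',p}-\beta_{W',p}\tilde J_{W,p}\big)/m_p .
\]
Form the closed sequence that follows the walk to $W$, steps to $W'$, and follows the walk to $W'$ backwards. Apply (\ref{cycle}) twice: first with all steps transverse, then with the step from $W$ to $W'$ as the exception. We obtain
\begin{equation}\label{theta}
\sum_p\theta_p=0,\qquad\sum_p\theta_p\,(o-w_p^*)\cdot(o'-w_p^*)=0,
\end{equation}
for all gates $o$ on $W$ and $o'$ on $W'$ that lie in $\R^{n-1}$.

\emph{Step 4: $\theta=0$.} We have
\[
(o-w_p^*)\cdot(o'-w_p^*)=s_p(w^*,o)+s_p(w^*,o')-\tfrac12\|o-o'\|^2 .
\]
So (\ref{theta}) says that $\theta$ is orthogonal to $\one$ and to the set $W+W'$. If $\beta_W\ne\beta_{W'}$, this set is open in $\R^n$, and $\theta=0$.

Suppose now that $\beta_W=\beta_{W'}=\beta$. We claim that $\lambda_W/\lambda_{W'}\in\mathbb F$. There are two cases.
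\begin{itemize}
\item Some wall does not lie in $\beta^\perp$. Then some arc goes from a wall in $\beta^\perp$ to a wall $W''$ outside it, so $\beta_qJ_{W'',q}\ne0$ for some $q$. By the case already treated,
\[
\beta_{W'',q}\tilde J_{W,q}=\beta_q\tilde J_{W'',q}=\beta_{W'',q}\tilde J_{W',q}\ne0 .
\]
Hence $\lambda_W/\lambda_{W'}=J_{W,q}/J_{W',q}$.
\item All walls lie in $\beta^\perp$. Then $\psi$ takes a single value on the chambers on each side, and all jumps equal $J_{W_0}$. Since $K(W_0,W_0)>0$, the first equation of (\ref{theta}) gives $\lambda_W=\lambda_{W'}$.
\end{itemize}
Thus $\lambda_Wm_p\theta_p\in\mathbb F$ for all $p$. Together with $\sum\theta_p=0$ and (\ref{generic}), this gives $\theta=0$.

We have shown that $\beta_{W,p}\tilde J_{W',p}=\beta_{W',p}\tilde J_{W,p}$ for all $W$, $W'$ and $p$. For each $p$, hypothesis (H2) provides a wall $W'$ with $\beta_{W',p}\ne0$. Put $c_p=\tilde J_{W',p}/\beta_{W',p}$. Then (\ref{test}) holds. Finally $c_p\ne0$, because (H2) also provides a wall with $J_{W,p}\ne0$.
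\end{proof}

\subsubsection{A gradient field with one non-symmetric link}

The next proposition does not involve the rule.

\begin{proposition}\label{link}
Let $f$ be a smooth vector field on a closed manifold $\cX$ of positive dimension, let $N=2\dim\cX+1$, and let $\epsilon>0$. There are a polynomial $U$ on $\R^N$ and vectors $u,u'\in\R^N$ such that the field
\[
y\mapsto\nabla U(y)+u\,(u'\cdot y)
\]
carries a field $\epsilon$-close to $f$ in $C^1$.
\end{proposition}

\begin{proof}
\emph{Step 1: a scalar equation of order $N$.} We regard $f$ as a derivation. By a theorem of Takens (1981, Theorem 3), for a generic pair made of a vector field $f$ and a function $\gamma$ on $\cX$, the map $(\gamma,f\gamma,\dots,f^{N-1}\gamma)$ embeds $\cX$ in $\R^N$. After an arbitrarily small change of $f$, we may assume this for a smooth pair. Let $\cN$ be the image.

Extend $f^N\gamma$ from $\cN$ to a smooth function $S_0$ on $\R^N$. For any smooth $S$ equal to $S_0$ on $\cN$, the field
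\[
T_S(z)=(z_2,\dots,z_N,S(z))
\]
is tangent to $\cN$ and coincides there with the image of $f$.

\emph{Step 2: making $\cN$ attracting.} We use the Gramian feedback of control theory, with a weight similar to that of Komornik (1997). Let $\phi_t$ be the flow of $T_{S_0}$. For $z\in\cN$, let $k_t(z)$ be the class of $D\phi_t(z)^{-1}e_N$ in the normal space $\R^N/T_z\cN$.

The vectors $k_t(z)$, $0\le t\le1$, span this space. Indeed, let a linear form $\xi$ vanish on $T_z\cN$ and on all of them. The row vector $\xi(t)=\xi\,D\phi_t(z)^{-1}$ satisfies
\[
\xi_N(t)=0,\qquad\dot\xi_j=-\xi_{j-1}-\xi_N\,\partial_jS_0\quad(2\le j\le N).
\]
Hence $\xi_{N-1},\dots,\xi_1$ vanish in turn.

Fix $\omega>0$ and put $\chi(t)=(1-t)e^{-2\omega t}$. Then
\[
\Sigma(z)=\int_0^1\chi(t)\,k_t(z)k_t(z)^T\,dt
\]
is positive definite and smooth in $z$. Using a tubular neighborhood, choose $S$ equal to $S_0$ on $\cN$ so that the differential of $S-S_0$ at each $z\in\cN$ is the form $\zeta\mapsto-k_0(z)^T\Sigma(z)^{-1}\zeta$ on the normal space.

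Pull the normal spaces along the orbit of $z$ back to $z$ by $D\phi_\tau(z)$. The normal variational equation of $T_S$ becomes
\[
\dot\zeta=-k_\tau k_\tau^T\Sigma_\tau^{-1}\zeta,\qquad\Sigma_\tau=\int_\tau^{\tau+1}\chi(t-\tau)\,k_tk_t^T\,dt .
\]
Since $\chi(0)=1$, $\chi(1)=0$ and $-\chi'\ge2\omega\chi$, we have $\dot\Sigma_\tau\ge2\omega\Sigma_\tau-k_\tau k_\tau^T$. It follows that
\[
\frac{d}{d\tau}\,\zeta^T\Sigma_\tau^{-1}\zeta\le-2\omega\,\zeta^T\Sigma_\tau^{-1}\zeta-(k_\tau^T\Sigma_\tau^{-1}\zeta)^2 .
\]
Thus normal vectors decay at rate $\omega$ in the continuous norm defined by $\Sigma^{-1}$. The flow on $\cN$ does not depend on $\omega$. For large $\omega$, therefore, $T_S$ carries $f$.

\emph{Step 3: from the scalar equation to a gradient.} For $\varepsilon>0$, put $\mu_i=\varepsilon^{N-1-i}$ for $i<N$, and $\mu_N=\varepsilon^{N-1}$. Choose a smooth $\tilde S$ with $\partial_N\tilde S=S$, and put
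\[
V(z)=\sum_{i=1}^{N-2}\mu_iz_iz_{i+1}+\mu_N\tilde S(z).
\]
Consider the system $\dot z_i=\mu_i^{-1}\partial_iV(z)+1_{\{i=N-1\}}z_N$. With the convention $z_0=0$, it reads
\[
\dot z_i=z_{i+1}+\varepsilon z_{i-1}+\varepsilon^i\partial_i\tilde S(z)\quad(i<N),\qquad\dot z_N=S(z).
\]
As $\varepsilon\to0$, it tends to $T_S$ in $C^1$ on compact sets. By (P), it carries a field close to $f$ for small $\varepsilon$.

Fix such an $\varepsilon$, and put $y_i=\sqrt{\mu_i}\,z_i$ and $U(y)=V(z)$. The system becomes
\[
\dot y=\nabla U(y)+\sqrt{\mu_{N-1}/\mu_N}\;y_N\,e_{N-1}.
\]
It remains to approximate $U$ by a polynomial in $C^2$ on a large ball, and to apply (P) again.
\end{proof}

\subsubsection{Assembling the distribution}\label{assemble}

\begin{proposition}\label{univ}
A rule that satisfies (H2) and (H3), has at least one competitive wall, and violates (e) is universal.
\end{proposition}

\begin{proof}
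Given $f$ and $\epsilon$, take $N$, $U$, $u$ and $u'$ from Proposition \ref{link}, applied with $\epsilon/2$. Write $\R^d=\R^{d-N}\oplus\R^N$, where $d-N\ge3n$ and the first factor contains $\R^{n-1}$. Accordingly, write $x=(x',x'')$.

Let $W_0$ be a competitive wall, with normal $\beta$ and jump $J$. Take the gates, the numbers $t_i$ and the operator $L$ of Proposition \ref{recip} in $\R^{d-N}$. For $i,j\in\{1,2\}$, put
\[
G_{ij}=t_i1_{\{i=j\}}+t_it_j\,b_i^TL^{-1}a_j,\qquad u_1=\frac{u}{G_{12}-G_{21}},\qquad u_2=u' .
\]
The matrix $\sum G_{ij}u_iu_j^T-u\,u'^T$ is symmetric. So there is a polynomial $U_1$ with
\begin{equation}\label{match}
\nabla U_1(y)+\sum_{i,j}G_{ij}\,u_i\,(u_j\cdot y)=\nabla U(y)+u\,(u'\cdot y).
\end{equation}
Finally, put $t_0=1/K(W_0,W_0)>0$ and $y=\sum_p\beta_px''_p\in\R^N$.

\emph{Step 1: the field.} Let $\delta>0$. For $i=1,2$, move the $i$-th gate by the transverse vector $\sqrt\delta\,u_i$. Form the field (\ref{model}) with the $r$ gates and the functions $g_i(\tau)=t_i\tau$, and add to it the term
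\begin{equation}\label{extra}
J\otimes\big(t_0y+\delta\nabla U_1(y)\big).
\end{equation}
Call the result $T_\delta$.

On any given ball, $T_\delta$ has the form (\ref{model}) when $\delta$ is small. To see this, write $U_1(y)=\sum_jR_j(n_j\cdot y)$ with polynomials $R_j$ in one variable and $n_j\in\R^N$. This is possible because the powers of linear forms span the polynomials. Choose $C$ such that $R_j''+C\ge0$ on the relevant bounded intervals. Then
\[
t_0y+\delta\nabla U_1(y)=\delta\sum_jn_j\big(R_j'(n_j\cdot y)+Cn_j\cdot y\big)+\Big(t_0I-\delta C\sum_jn_jn_j^T\Big)y .
\]
For small $\delta$ the last matrix is positive definite, and we diagonalize it. The right-hand side is then a sum of terms $\nu\,g(\nu\cdot y)$ with $\nu\in\R^N$ and $g$ nondecreasing. Since $\nu\cdot y=(\beta\otimes\nu)\cdot x$, the term (\ref{extra}) is made of transverse pairs of $W_0$.

In the coordinates $\xi=x'/\sqrt\delta$ and $x''$, the flow of $T_\delta$ is
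\begin{equation}\label{system}
\begin{aligned}
\dot\xi&=-L\xi+\sum_{j=1,2}t_j\,a_j\,(u_j\cdot y),\\
\dot x''&=-Mx''+t_0\,J\otimes y+\delta\,J\otimes\Theta(\xi,y),
\end{aligned}
\end{equation}
where
\[
\Theta(\xi,y)=\nabla U_1(y)+\sum_{i=1,2}t_i\,u_i\,(b_i\cdot\xi+u_i\cdot y).
\]

\emph{Step 2: the system at $\delta=0$.} It is linear and block triangular, and its block $-L$ is stable. The other block consists of $N$ copies of the $n\times n$ matrix $-\mathrm{diag}(m_p)+t_0J\beta^T$, whose characteristic polynomial is
\[
\prod_p(z+m_p)\cdot\Big(1-t_0\sum_p\frac{\beta_pJ_p}{z+m_p}\Big).
\]
We have $\beta_pJ_p\ge0$ and $t_0\sum\beta_pJ_p/m_p=1$, so $0$ is a simple root. There is no other root with $\mathrm{Re}\,z\ge0$, because $|z+m_p|>m_p$ for such $z$.

The linear system thus has an $N$-dimensional kernel and a stable invariant complement. The kernel is parametrized by $Y\in\R^N$ through
\[
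x''_p=t_0J_pY/m_p,\qquad\xi=L^{-1}\sum_{j=1,2}t_j\,a_j\,(u_j\cdot Y),
\]
and $y=Y$ on it. Off the kernel, define
\[
Y=\kappa\,t_0\sum_p\beta_px_p''/m_p,\qquad\kappa^{-1}=t_0^2\sum_p\beta_pJ_p/m_p^2>0 .
\]
This agrees with the parameter on the kernel, and (\ref{system}) gives $\dot Y=\delta\kappa\Theta$. In particular, $Y$ vanishes on the stable complement. By (\ref{match}), on the kernel we have
\[
\Theta=\nabla U(Y)+u\,(u'\cdot Y).
\]

\emph{Step 3: small $\delta$.} Let $\zeta$ be the component along the stable complement. System (\ref{system}) takes the form
\[
\dot Y=\delta\kappa\,\Theta(Y,\zeta),\qquad\dot\zeta=A\zeta+\delta\,\Theta'(Y,\zeta),
\]
with $A$ stable, and with $\Theta,\Theta'$ polynomial and independent of $\delta$. By the slow manifold theorem (Fenichel, 1979), over any fixed ball of values of $Y$ such a system has a locally invariant graph $\zeta=\Gamma_\delta(Y)$, with $\Gamma_\delta\to0$ in $C^2$ as $\delta\to0$.

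On this graph, the field divided by $\delta\kappa$ tends in $C^1$ to the field of Proposition \ref{link}. By (P), it carries a field close to $f$ on a manifold $\cN_\delta$. The rates of $\cN_\delta$ inside the graph are $O(\delta)$.

Modulo the tangent space of the graph, the variational equation has matrix $A+O(\delta)$. It therefore contracts at a rate bounded below independently of $\delta$. So, for small $\delta$, the manifold $\cN_\delta$ is normally attracting in the whole space, and $T_\delta$ carries a field close to $f$.

The manifolds $\cN_\delta$ stay inside a fixed ball of the variable $x$. Fix a small $\delta$, approximate $T_\delta$ on this ball by Proposition \ref{real}, and apply (P) a last time.
\end{proof}

\subsubsection{End of the proof}

Proposition \ref{conv} gives (d)$\Rightarrow$(a), and (a) implies both (b) and (c). By (H1) there is a competitive wall. So if (e) fails, the rule is universal by Proposition \ref{univ}, and (b) and (c) fail by Proposition \ref{nonconv}. It remains to prove (e)$\Rightarrow$(d).

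By (\ref{test}) and (H1), $\lambda_Wc_p>0$ whenever $\beta_{W,p}\ne0$. If $p$ listens to $q$ through $W$, then $\beta_{W,p}$ and $\beta_{W,q}$ are both nonzero, so $c_p$ and $c_q$ have the same sign. By (H2), we may assume that all $c_p$ are positive. All $\lambda_W$ are then positive too.

Let $q_C$ be the value of $(\psi_p/c_p)_p$ on a chamber $C$, and let $Q$ be the convex hull of the $q_C$. Take two chambers $C,C'$ and a point $s'\in C'$. Join a generic point of $C$ to $s'$ by a segment, which crosses the hyperplanes one at a time.

Along this segment, the function $\sum_p\psi_p(s)s_p/c_p$ is piecewise affine. When a wall $W$ is crossed from its negative side to its positive side, the gradient changes by $-\lambda_W\beta_W$. So the function is continuous, and its slope drops at each wall, in whichever direction the wall is crossed. Being concave, it lies below its first affine piece. Hence $q_{C'}\cdot s'\le q_C\cdot s'$.

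Thus $q_{C'}$ minimizes $q\cdot s'$ over $Q$ for $s'\in C'$, and by continuity for $s'$ in the closure of $C'$. Every element of $\bar\psi(s)$ therefore gives a minimizer, and the rule is minimizing. \qed

\subsection{A minimizing rule is nondegenerate in general}

The theorem selects the minimizing rules among those that satisfy (H3). We now check that this hypothesis discards none of them, apart from an obvious obstruction.

\begin{proposition}\label{nondeg}
A minimizing rule satisfies (H3) if and only if its values span $\R^n$.
\end{proposition}

\begin{proof}
Necessity was shown in Section \ref{gates}. For sufficiency, write $q(s)=(\psi_p(s)/c_p)_p$, and take for $Q$ the convex hull of these vectors. The vector $\one$ is in the closure of every chamber, so they all have the same coordinate sum $\Phi(\one)>0$. Rescale the $c_p$ so that this sum is $1$. Then $Q$ is a full-dimensional subset of the unit simplex.

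For $m$ in the relative interior of $Q$, put
\[
I(m)=\int_{\R^n/\R\one}e^{\Phi(s)-m\cdot s}\,ds<\infty .
\]
When $m$ is on the boundary of $Q$, the exponent is Lipschitz and vanishes on a ray, so the integral diverges. By Fatou's lemma, $I(m)\to\infty$ at the boundary. Also $\Phi(s)\ge\min_ps_p$, which gives $I(m)\ge C/\prod m_p$ for some $C>0$. Hence
\[
I(m)\prod_p\sqrt{m_p}\ \ge\ \sqrt{C\,I(m)},
\]
and the left-hand side has an interior minimizer $m$.

Let $s$ be random, with density $e^{\Phi(s)-m\cdot s}/I(m)$. The first-order condition at $m$ says that $\E s=\bar s$ modulo $\one$, where $\bar s_p=1/(2m_p)$. Let $z$ be the representative of $s-\bar s$ with $m\cdot z=0$, so that $\E z=0$. The logarithmic derivative of the density along $e_p-m_p\one$ is $q_p(s)-m_p$. Integration by parts gives
\[
\E[q_p]=m_p,\qquad\E[q_pz_j]=m_p-1_{\{p=j\}} .
\]

In $\R^n$, take the prototypes $w_p^*=e_p/\sqrt{m_p}$ and the random datum $v$ with coordinates $\sqrt{m_j}\,(1-z_j)$. Then $s(w^*,v)=s$ modulo $\one$, so the ties have no mass. Moreover
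\[
\E[q_p\,v]=\sqrt{m_p}\,e_p=m_pw_p^* ,
\]
so $w^*$ is stationary.
\end{proof}

\subsection{What the theorem says about rank rules}

\textbf{Consequence 1: an exact description.} \emph{Let a rank rule satisfy (H1) and (H2). It is nondegenerate and converges for every distribution if and only if, on every chamber,}
\begin{equation}\label{greedy}
\psi_p=c_p\,\big(\varphi(A_p\cup\{p\})-\varphi(A_p)\big).
\end{equation}
\emph{Here $A_p$ is the set of prototypes closer to the datum than $w_p$, the $c_p$ are positive constants, and $\varphi$ is a nondecreasing set function with $\varphi(\emptyset)=0$ which is submodular:}
\[
\varphi(A\cap A')+\varphi(A\cup A')\le\varphi(A)+\varphi(A').
\]

Suppose first that the rule is nondegenerate and always converges. By the theorem it is minimizing. Write $q(A)=\sum_{p\in A}q_p$, and put $\varphi(A)=\max_{q\in Q}q(A)$, which is nondecreasing. If $A$ is an initial segment of the ranking $C$, then $-\sum_{p\in A}e_p$ is in the closure of $C$, so $\varphi(A)=q_C(A)$. This gives (\ref{greedy}). For a ranking $C$ in which both $A\cap A'$ and $A\cup A'$ are initial segments, the left-hand side of the submodular inequality equals $q_C(A)+q_C(A')$. The inequality follows.

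Conversely, suppose that (\ref{greedy}) holds. The greedy theorem of Edmonds (1970) states that the increments of $\varphi$, taken in increasing order of $s_p$, minimize $q\cdot s$ over the base polytope of $\varphi$. So the rule is minimizing, and it converges. The jump of $(\psi_p/c_p)_p$ across a wall $W$ is a multiple of $\beta_W$, and by (H2) these vectors span $\one^\perp$. The common coordinate sum of the values of $(\psi_p/c_p)_p$ is positive. These values therefore span $\R^n$, and Proposition \ref{nondeg} applies.

\medskip\noindent
\textbf{Consequence 2: convergence is exceptional.} A rank rule has $n\cdot n!$ parameters, whereas (\ref{greedy}) has at most $2^n+n-2$. Consider a Neural-Gas whose weights decrease strictly with the rank. Hypotheses (H1) and (H2) hold for all nearby rank rules. So does (H3), with the same data and the new weighted means. For $n\ge3$, almost every rank rule near this Neural-Gas is therefore universal.

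\medskip\noindent
\textbf{Consequence 3: the boundaries are not negligible.} Belonging to the class of Lepetz et al.\ (2006) does not ensure convergence, even for smooth densities. Proposition \ref{real} shows why. A mass of order $\eta$ in a tube of width $\eta$ has an effect of order $\eta$ on the mean field. But within a distance $\eta$ of a stationary state, the restoring force is itself of that order.

\section{Application to existing rules}

We now apply the test (\ref{test}) to the algorithms reviewed by Lepetz et al.\ (2006), with their parameters held fixed.

\subsection{K-means and Neural-Gas}

The Neural-Gas has $\psi_p=h(k_p)$, where $k_p=|A_p|$ is the rank of $w_p$ and $h$ is nonincreasing. The K-means is the case $h(k)=1_{\{k=0\}}$. These are the rules (\ref{greedy}) with $c_p=1$ and
\[
\varphi(A)=h(0)+\dots+h(|A|-1).
\]
They converge for every distribution, including discontinuous densities and distributions with atoms.

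When the ties have no mass, dominated convergence in (\ref{E}) shows that $E$ is differentiable, with gradient $-F_P$. This covers every density, at every state with distinct prototypes. The example with a discontinuous density in Section 4.2 of Lepetz et al.\ (2006) is no exception. In their notation, only one of the two expansions applies near $\zeta_1=0$ when $\lambda>0$, and the two coincide to first order when $\lambda=0$.

\subsection{Recruiting Neural-Gas}

The rule of Aupetit et al.\ (2000) is $\psi_p=\epsilon_i\,h(k_p)$, where $i$ is the nearest prototype and $\epsilon_i\in(0,1]$ is its recruiting factor. Let $n\ge3$, and let $h$ be positive and strictly decreasing.

Exchanging the second and third nearest prototypes gives a competitive wall. Any two prototypes can be exchanged in this way, so (H2) holds. Hypothesis (H3) is inherited from the Neural-Gas, by dividing the mass of each datum by the factor of its winner.

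Suppose that $\epsilon_i\ne\epsilon_j$. When $i$ and $j$ exchange the first two places, the weight of any third prototype $p$ jumps by $(\epsilon_i-\epsilon_j)h(k_p)\ne0$, although $\beta_p=0$. This contradicts (\ref{test}). By Propositions \ref{univ} and \ref{nonconv}, \emph{the Recruiting Neural-Gas converges for every distribution if and only if all its factors are equal, and it is universal otherwise.}

\subsection{Graph-based rules and their recruiting versions}

These rules have $\psi_p=\Lambda_{ip}$, where $i$ is the nearest prototype. Assume that $\Lambda_{pp}=1$ and $0\le\Lambda_{ip}<1$ for $i\ne p$. The walls have $\beta=e_i-e_j$ and $J_p=\Lambda_{ip}-\Lambda_{jp}$, so (H1) and (H2) hold.

Put $r_p=\sum_i\Lambda_{ip}$. We check (H3) in two cases, using $n$ data $v_i$ of equal mass and the prototypes $w_p^*=\sum_i\Lambda_{ip}v_i/r_p$.
\begin{itemize}
\item \emph{$\Lambda$ is symmetric and positive definite.} Take $v_i=\Lambda^{-1/2}e_i$. Then
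\[
\|v_i-w_p^*\|^2-\|v_i\|^2=r_p^{-2}-2r_p^{-1}1_{\{i=p\}},
\]
which is negative only for $p=i$.
\item \emph{All $r_p$ are less than $2$.} Take $v_i=e_i$. The $p$-th coordinate of $w_p^*$ exceeds $1/2$, so $\|v_i-w_i^*\|^2<1/2<\|v_i-w_p^*\|^2$ for $p\ne i$.
\end{itemize}
In both cases $\Lambda$ is invertible, so the prototypes are affinely independent. Spreading each datum over a small ball removes any mass from the ties.

Condition (\ref{test}) holds exactly when each column of $\Lambda$ is constant off the diagonal; one then takes $c_p=1-\Lambda_{ip}$ for any $i\ne p$. In other words, a prototype that does not win must not care which one does.

Consider the usual choice $\Lambda_{ip}=e^{-D_{ip}/\sigma_i}$, where $D$ is the distance in a connected graph. With equal widths, the test is passed only by the complete graph. Every other graph gives a universal rule for small widths. A rectangular grid with at least three units does so for all widths, since $\Lambda$ is then positive definite. Unequal widths can restore convergence: a star whose leaves have twice the width of its center passes the test.

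\subsection{The rule of Heskes and Kappen}

Here $\psi_p=\Lambda_{ip}$, but the winner $i$ minimizes $\sum_p\Lambda_{ip}s_p$. This rule lies outside the class of Lepetz et al.\ (2006). It belongs to ours when the rows of $\Lambda$ have equal sums, and it is minimizing by definition. The theorem says that, under (H1)--(H3), every rule that always converges has this form, up to the rates $c_p$ and the treatment of ties, provided that the number of rows may differ from $n$.

\subsection{About the cases that remain outside}

The converse part of the theorem uses neighborhood functions that are piecewise constant and fixed in time. It does not cover soft assignments, widths annealed to zero, or graphs that change during learning.

The distributions we construct live in dimension at least $3n+3$ and are sharply concentrated. Their attractors are small and only locally attracting. A universal rule may therefore behave well in low dimension or on a restricted family of densities, as the ordered Kohonen map does on the line.

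\section{Conclusion}

We have characterized the competitive, connected and nondegenerate rules that converge for every distribution. They are those that choose their weights by minimizing a weighted distortion. Among rank rules, they are the greedy rules of submodular functions. Every other rule can imitate any smooth flow, and fails to converge on an open set of distributions.

For the design of algorithms, formula (\ref{greedy}) offers much more freedom than the K-means and the Neural-Gas, since $\varphi(A)$ may depend on which prototypes belong to $A$ and not only on their number. Under our hypotheses it is also all the freedom there is.

Two questions remain open:
\begin{itemize}
\item finding the smallest dimension in which a given non-minimizing rule can fail to converge;
\item deciding whether the same alternative holds for neighborhood functions that depend smoothly on the distances.
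\end{itemize}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aupetit, M., Couturier, P., and Massotte, P. (2000). A ``recruiting Neural-Gas'' for function approximation. In \emph{Proc. International Joint Conference on Neural Networks}.
\item Bena\"im, M., Fort, J.-C., and Pag\`es, G. (1998). Convergence of the one-dimensional Kohonen algorithm. \emph{Advances in Applied Probability}, 30.
\item Cottrell, M., Fort, J.-C., and Pag\`es, G. (1998). Theoretical aspects of the SOM algorithm. \emph{Neurocomputing}, 21.
\item Cottrell, M., Hammer, B., Hasenfu\ss, A., and Villmann, T. (2006). Batch and median neural gas. \emph{Neural Networks}, 19.
\item Dasgupta, S., Mahajan, G., and So, G. (2022). Convergence of online $k$-means. arXiv:2202.10640.
\item Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach.
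\item Erwin, E., Obermayer, K., and Schulten, K. (1992). Self-organizing maps: ordering, convergence properties and energy functions. \emph{Biological Cybernetics}, 67.
\item Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. \emph{Indiana University Mathematics Journal}, 21.
\item Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. \emph{Journal of Differential Equations}, 31.
\item Fiedler, B. and Pol\'a\v{c}ik, P. (1990). Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. \emph{Proceedings of the Royal Society of Edinburgh A}, 115.
\item Heskes, T. (1999). Energy functions for self-organizing maps. In \emph{Kohonen Maps}. Elsevier.
\item Heskes, T. and Kappen, B. (1993). Error potentials for self-organization. In \emph{Proc. IEEE International Conference on Neural Networks}.
\item Hirsch, M., Pugh, C., and Shub, M. (1977). \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer.
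\item Kohonen, T. (1982). Self-organized formation of topologically correct feature maps. \emph{Biological Cybernetics}, 43.
\item Komornik, V. (1997). Rapid boundary stabilization of linear distributed systems. \emph{SIAM Journal on Control and Optimization}, 35.
\item Lepetz, D., N\'emoz-Gaillard, M., and Aupetit, M. (2006). Concerning the differentiability of the energy function in vector quantization algorithms. arXiv:cs/0604046.
\item Luttrell, S. (1994). A Bayesian analysis of self-organizing maps. \emph{Neural Computation}, 6.
\item Martinetz, T., Berkovich, S., and Schulten, K. (1993). ``Neural-gas'' network for vector quantization and its application to time-series prediction. \emph{IEEE Transactions on Neural Networks}, 4.
\item Pag\`es, G. (1998). A space quantization method for numerical integration. \emph{Journal of Computational and Applied Mathematics}, 89.
\item Pol\'a\v{c}ik, P. (1991). Complicated dynamics in scalar semilinear parabolic equations in higher space dimension. \emph{Journal of Differential Equations}, 89.
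\item Takens, F. (1981). Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Mathematics 898. Springer.
\item Vakulenko, S. (2000). Dissipative systems generating any structurally stable chaos. \emph{Advances in Differential Equations}, 5.
\item Wilson, F. W. (1969). Smoothing derivatives of functions and applications. \emph{Transactions of the American Mathematical Society}, 139.
\end{list}

\end{document}
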